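\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Sup}{Sup}
\DeclareMathOperator{\wMin}{wMin}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rra}{\rightrightarrows}
\newcommand{\up}{^{\uparrow}}
\newcommand{\scp}[1]{\langle #1\rangle}

\title{A short proof of Lagrange duality and stability\\ in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Strong Lagrange duality for convex set-valued problems, stated with infimal and supremal sets, was proved by L\"ohne through linear scalarization, and by Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer through stability. We give a simpler, self-contained proof. The Lagrangian depends on an interior point $c$ of the ordering cone, and on each line parallel to $c$ the primal and dual values are those of an ordinary scalar program and its Lagrange dual. Neither linear functionals on the image space nor lattice theory are needed. Stability and duality with operators follow in a few lines.
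\end{abstract}

\section{Introduction}

A duality theory for vector or set-valued problems requires a notion of optimal value. The infimal and supremal sets of Nieuwenhuis \cite{Nie80} and Tanino \cite{Tan88,Tan92} supply one, and L\"ohne and Tammer \cite{LoeTam07} showed that they yield the infimum and supremum of a complete lattice. There are also several choices for the multipliers. They may be linear operators (Corley \cite{Cor87}, Tanino \cite{Tan92}, Dinh and Long \cite{DinLon21}), pairs of linear functionals (Hamel and L\"ohne \cite{HamLoe12}), convex processes (Garc\'ia-Casta\~no and Melguizo-Padial \cite{GarMel26}), or single linear functionals on the constraint space (L\"ohne \cite{Loe11}).

We are concerned with the last choice, and with the theorem that convexity and Slater's condition imply equality of the primal infimal set and the dual supremal set (Theorem \ref{th_main} below). We know of two proofs. L\"ohne \cite[Theorem 3.26]{Loe11} scalarizes by linear functionals on the image space $Y$ and applies scalar Lagrange duality. Linear scalarization does not preserve suprema, and the return from scalars to sets depends on the dual description of convex subsets of $Y$. Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer \cite{HLRT12} introduce a perturbation map and relate its subgradients to the dual objective. They obtain subgradients by separation in the product of $Y$ and the constraint space, and then deduce duality using the lattice structure and the calculus of infimal sets. Separation in such a product also underlies the later results of Dinh and Long \cite[Theorem 3.1]{DinLon21} for single-valued maps.

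For $Y=\R$ the theorem reduces to the classical equality
\begin{equation}\label{eq_classical}
 \inf_{x\in S} f(x)=\sup_{u^*}\ \inf_{x\in X,\ u\in G(x)+D}\bigl(f(x)+\scp{u^*,u}\bigr),
 \qquad S=\{x\mid 0\in G(x)+D\}.
\end{equation}
Every proof must therefore account for \eqref{eq_classical}. We show that just one further lemma is needed, and that it involves neither separation nor convexity of the sets concerned. In the vectorial Lagrangian, a multiplier moves the objective values only along a fixed direction $c$. An infimal set other than $\{\pm\infty\}$ meets each line parallel to $c$ in exactly one point. On such a line, \emph{both} operations $\Inf$ and $\Sup$ in the dual problem become the usual infimum and supremum of numbers, so the theorem becomes \eqref{eq_classical}. The optimal values consist of these intersection points, so no reconstruction step remains. We also prove \eqref{eq_classical}; the only result we quote is the separation of a point from a convex set with nonempty interior.

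The ingredients are known. The plan of reducing the theorem to scalar duality is L\"ohne's. Measuring a set along a line is the scalarization of Pascoletti and Serafini \cite{PasSer84} and of Gerth (Tammer) and Weidner \cite{GerWei90}; see \cite{HerRod07,CHRS18} for nonlinear scalarization of sets and set relations. Bo\c{t}, Grad and Wanka \cite{BGW07} combine nonlinear scalarization with scalar duality to construct other vector duals, and Dinh and Long \cite{DinLon19} use sections along a fixed direction to study epigraphs of conjugate maps. Lemma \ref{lem_line} expresses in coordinates the decomposition of $Y$ by an infimal set, which goes back to Nieuwenhuis (see \cite[Corollary 1.48]{Loe11}). Lemma \ref{lem_scalar} is proved by the textbook argument, as in Luenberger \cite[Chapter 8]{Lue69}. Our contribution is the observation that scalarizing along the vector $c$ of the Lagrangian turns the whole dual problem, including its supremal set, into a scalar Lagrange dual.

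Section \ref{sec_pre} contains the definitions and the statement of the theorem. Section \ref{sec_proof} contains the proof and then recovers the stability theorems of \cite{HLRT12}. Operator multipliers are treated in Section \ref{sec_op}.

\section{Preliminaries}\label{sec_pre}

\subsection{Infimal and supremal sets}

Let $Y$ be a real topological linear space ordered by a convex cone $C$ with $0\in C$ and $\emptyset\neq\Int C\neq Y$, and fix $c\in\Int C$. The relation $y<y'$, defined by $y'-y\in\Int C$, is transitive and irreflexive. Given $y,y'\in Y$, we have $y'<y+tc$ for all large $t$, because $c+(y-y')/t\to c$.

Put $\overline Y:=Y\cup\{\pm\infty\}$, with $-\infty<y<+\infty$ for $y\in Y$. Sets are added elementwise, with the usual rule for minimization $(+\infty)+(-\infty)=+\infty$. We also set $y+(\pm\infty)c:=\pm\infty$. For $A\subseteq\overline Y$ let
\[
 A\up:=\{y\in Y\mid a<y\text{ for some }a\in A\},\qquad
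 \Cl_+A:=\{y\in Y\mid y+\Int C\subseteq A\up\}.
\]
The set $A\up$ is open, and $A\up+\Int C\subseteq A\up$. From $\Int C+\Int C=\Int C$ and the conventions on $\pm\infty$ we get
\begin{equation}\label{eq_sum}
 (A+B)\up=A\up+B\up\qquad\text{for } A,B\subseteq\overline Y.
\end{equation}
For $B\subseteq Y$, let $\wMin B$ be the set of $b\in B$ such that no $b'\in B$ satisfies $b'<b$. The \emph{infimal set} and the \emph{supremal set} of $A\subseteq\overline Y$ are
\[
 \Inf A:=\begin{cases}
  \wMin\Cl_+A&\text{if }\emptyset\neq\Cl_+A\neq Y,\\
  \{-\infty\}&\text{if }\Cl_+A=Y,\\
  \{+\infty\}&\text{if }\Cl_+A=\emptyset,
 \end{cases}
 \qquad\quad \Sup A:=-\Inf(-A).
\]
These are the notions used in \cite{Loe11,HLRT12}.

\subsection{The duality theorem}

Let $X$ be a real linear space and $U$ a separated locally convex space with topological dual $U^*$. Let $D\subseteq U$ be a proper closed convex cone with $\Int D\neq\emptyset$. Its negative polar cone is $D^\circ$, so $-D^\circ$ consists of the functionals that are nonnegative on $D$.

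Consider maps $F:X\rra\overline Y$ and $G:X\rra U$. An empty value of $F$ is identified with $\{+\infty\}$, and $\dom F:=\{x\mid F(x)\neq\{+\infty\}\}$. We call $F$ \emph{$C$-convex} and $G$ \emph{$D$-convex} if, respectively, the sets
\[
 \{(x,y)\in X\times Y\mid y\in F(x)\up\}\qquad\text{and}\qquad\{(x,u)\in X\times U\mid u\in G(x)+D\}
\]
are convex. Convexity of $F$ is often defined with $F(x)+C$ or $\Cl_+F(x)$ in place of $F(x)\up$. Either version implies ours, as one sees by adding the convex set $\{0\}\times\Int C$.

The primal problem is
\begin{equation}\label{P}\tag{P}
 \bar p:=\Inf\bigcup_{x\in S}F(x),\qquad S:=\{x\in X\mid G(x)\cap-D\neq\emptyset\}.
\end{equation}
Note that $x\in S$ if and only if $0\in G(x)+D$. With the Lagrangian and the dual objective
\[
 L(x,u^*):=F(x)+\Inf\{\scp{u^*,u}c\mid u\in G(x)+D\},\qquad
 \phi(u^*):=\Inf\bigcup_{x\in X}L(x,u^*),
\]
the dual problem is
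\begin{equation}\label{D}\tag{D}
 \bar d:=\Sup\bigcup_{u^*\in U^*}\phi(u^*).
\end{equation}

\begin{theorem}[strong duality; {\cite[Theorem 3.26]{Loe11}, \cite[Theorem 2.7]{HLRT12}}]\label{th_main}
If $F$ is $C$-convex, $G$ is $D$-convex and $G(\dom F)\cap-\Int D\neq\emptyset$, then $\bar d=\bar p$.
\end{theorem}

\section{Lines, stability and a short proof of duality}\label{sec_proof}

For $y\in Y$ and $A\subseteq\overline Y$ define two extended real numbers by
\begin{align*}
 \iota_y(A)&:=\inf\{t\in\R\mid a<y+tc\text{ for some }a\in A\},\\
 \sigma_y(A)&:=\sup\{t\in\R\mid y+tc<a\text{ for some }a\in A\}.
\end{align*}
The set of $t$ in the first line is open and contains, with each element, all larger numbers. Hence
\begin{equation}\label{eq_level}
 y+tc\in A\up\iff \iota_y(A)<t.
\end{equation}
For arbitrary unions and for $s\in\R$, the definitions give
\begin{equation}\label{eq_rules}
 \iota_y\Bigl(\bigcup_iA_i\Bigr)=\inf_i\iota_y(A_i),\qquad
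 \sigma_y\Bigl(\bigcup_iA_i\Bigr)=\sup_i\sigma_y(A_i),\qquad
 \iota_y(A+sc)=\iota_y(A)+s.
\end{equation}

\begin{lemma}\label{lem_line}
Let $A\subseteq\overline Y$.
\begin{enumerate}[(i)]
\item For every $y\in Y$ we have $\iota_y(\Inf A)=\sigma_y(\Inf A)=\iota_y(A)$. This number is $0$ if and only if $y\in\Inf A$.
\item $\Inf A=\{y+\iota_y(A)c\mid y\in Y\}$ and\/ $\Sup A=\{y+\sigma_y(A)c\mid y\in Y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma_y(A)=-\iota_{-y}(-A)$, the formula for $\Sup$ follows from the one for $\Inf$. If $A\up=\emptyset$, then $\Inf A=\{+\infty\}$ and the three numbers in (i) are $+\infty$. If $A\up=Y$, the same holds with $-\infty$.

Otherwise take $v\in A\up$ and $w\in Y\setminus A\up$, and let $y\in Y$. For large $t$ we have $v<y+tc$ and $y-tc<w$, so $\tau:=\iota_y(A)$ is finite. Put $z:=y+\tau c$. Each $k\in\Int C$ satisfies $z+\varepsilon c<z+k$ for small $\varepsilon>0$, and $z+\varepsilon c\in A\up$ by \eqref{eq_level}. Thus $z\in\Cl_+A$. Again by \eqref{eq_level}, $z\notin A\up$, so $\Cl_+A$ contains no point $b<z$. Hence $\emptyset\ne\Cl_+A\ne Y$ and $z\in\Inf A$.

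No two weakly minimal points are related by $<$. So $z$ is the only point of $\Inf A$ on the line $y+\R c$, which gives (ii) and the last claim of (i). Moreover, some $a\in\Inf A$ satisfies $a<y+tc$ if and only if $t>\tau$: for $t>\tau$ take $a=z$, while for $t\le\tau$ we would get $a<z$. In the same way, some $a\in\Inf A$ satisfies $y+tc<a$ if and only if $t<\tau$. This proves (i).
\end{proof}

The second lemma is the classical scalar case.

\begin{lemma}\label{lem_scalar}
Let $f:X\to\overline\R$ be such that $\{(x,t)\in X\times\R\mid f(x)<t\}$ is convex, and let $G$ be $D$-convex. Suppose that $f(x_0)<+\infty$ and $u_0\in G(x_0)\cap-\Int D$. Put
\[
 p:=\inf_{x\in S}f(x),\qquad g(u^*):=\inf\{f(x)+\scp{u^*,u}\mid x\in X,\ u\in G(x)+D\}.
\]
Then $g\le p$ on $U^*$, and $g(u^*)=p$ for some $u^*\in-D^\circ$.
\end{lemma}

\begin{proof}
Taking $x\in S$ and $u=0$ shows $g\le p$, and $p\le f(x_0)<+\infty$. If $p=-\infty$, choose $u^*=0$. Otherwise let
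\[
 M:=\{(u,t)\in U\times\R\mid u\in G(x)+D\text{ and }f(x)<p+t\text{ for some }x\in X\}.
\]
This set is a projection of a convex set, hence convex, and $(0,0)\notin M$ by the definition of $p$. It contains $(u_0+D)\times(f(x_0)-p,\infty)$, so $(0,t_0)\in\Int M$ for some $t_0>0$. By the separation theorem there is $(u^*,\lambda)\in U^*\times\R$ such that $\scp{u^*,u}+\lambda t$ is nonnegative on $M$ and positive on $\Int M$. The point $(0,t_0)$ gives $\lambda>0$, and we scale to $\lambda=1$. Letting $t$ decrease to $f(x)-p$, we obtain $f(x)+\scp{u^*,u}\ge p$ whenever $u\in G(x)+D$ and $f(x)<+\infty$. Thus $g(u^*)\ge p$. For $x=x_0$ and $u\in u_0+D$, this inequality shows that $u^*$ is bounded below on the cone $D$, so $u^*\in-D^\circ$.
\end{proof}

For $y\in Y$ put $f_y(x):=\iota_y(F(x))$, and let $p_y$ and $g_y$ be the quantities $p$ and $g$ formed with $f=f_y$.

\begin{proof}[Proof of Theorem \ref{th_main}]
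By \eqref{eq_level} and Lemma \ref{lem_line}(i), $(\Inf B)\up=B\up$ for every $B$. In view of \eqref{eq_sum}, deleting $\Inf$ from the definition of $L(x,u^*)$ therefore does not change $\iota_y(L(x,u^*))$. Lemma \ref{lem_line}(i) and \eqref{eq_rules} now give
\[
 \sigma_y(\phi(u^*))=\inf_{x\in X}\iota_y(L(x,u^*))
 =\inf_{x\in X}\ \inf_{u\in G(x)+D}\bigl(f_y(x)+\scp{u^*,u}\bigr)=g_y(u^*).
\]
Hence, by Lemma \ref{lem_line}(ii) and \eqref{eq_rules}, and so far for arbitrary $F$ and $G$,
\begin{equation}\label{eq_values}
 \bar p=\{y+p_y\,c\mid y\in Y\},\qquad
 \bar d=\Bigl\{y+\Bigl(\sup_{u^*\in U^*}g_y(u^*)\Bigr)c\Bigm| y\in Y\Bigr\}.
\end{equation}
By \eqref{eq_level}, the set $\{(x,t)\mid f_y(x)<t\}$ equals $\{(x,t)\mid y+tc\in F(x)\up\}$, which is convex because $F$ is $C$-convex. Also $f_y<+\infty$ on $\dom F$. So Lemma \ref{lem_scalar} yields $\sup g_y=p_y$ for every $y$, and the two sets in \eqref{eq_values} coincide.
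\end{proof}

Stability played no role in this proof, but the results of \cite{HLRT12} about it can be read off as well. The perturbation map is
\[
 W(u):=\Inf\bigcup\{F(x)\mid x\in X,\ -u\in G(x)+D\},\qquad\text{so that } W(0)=\bar p.
\]

\begin{definition}[{\cite[Definitions 3.1 and 3.4]{HLRT12}}]\label{def_stable}
Let $y\in W(0)\cap Y$. A functional $u^*\in-D^\circ$ is a \emph{positive subgradient} of $W$ at $(0,y)$ if
\[
 y\in\Inf\bigcup_{u\in U}\bigl(W(u)-\scp{u^*,u}c\bigr).
\]
Problem \eqref{P} is \emph{stable} if $W(0)\subseteq Y$ and such a functional exists for every $y\in W(0)$.
\end{definition}

\begin{theorem}[{\cite[Theorems 3.7 and 3.8]{HLRT12}}]\label{th_stable}
\leavevmode
\begin{enumerate}[(i)]
\item For arbitrary $F$ and $G$, stability of \eqref{P} implies $\bar d=\bar p$.
\item Under the hypotheses of Theorem \ref{th_main}, \eqref{P} is stable unless $\bar p=\{-\infty\}$.
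\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq_rules} and Lemma \ref{lem_line}(i), the value of $\iota_y$ on the union in Definition \ref{def_stable} is
\[
 \inf\{f_y(x)-\scp{u^*,u}\mid x\in X,\ -u\in G(x)+D\}=g_y(u^*).
\]
Thus a point $y\in Y$ lies in $W(0)$ exactly when $p_y=0$, and $u^*\in-D^\circ$ is then a positive subgradient at $(0,y)$ exactly when $g_y(u^*)=0$.

(i) Let $y\in Y$. By \eqref{eq_values}, $z:=y+p_yc\in W(0)\subseteq Y$, so $g_z(u^*)=0$ for some $u^*$. As $f_z=f_y-p_y$, this means $g_y(u^*)=p_y$. The inequality $g_y\le p_y$ needs no hypotheses, and \eqref{eq_values} gives $\bar d=\bar p$.

(ii) We have $p_y<+\infty$ for all $y$, so $\bar p\neq\{+\infty\}$. If also $\bar p\ne\{-\infty\}$, then $W(0)\subseteq Y$. For $y\in W(0)$, Lemma \ref{lem_scalar} provides $u^*\in-D^\circ$ with $g_y(u^*)=p_y=0$.
\end{proof}

\begin{remark}
The $C$-convexity of $F$ was used only to make each $f_y$ convex, which is a strictly weaker requirement. For example, let $X=U=\R$, $D=\R_+$, $Y=\R^2$, $C=\R^2_+$, $c=(1,1)$, and
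\[
 F(x)=\{(0,1),(1,0)\}+xc,\qquad G(x)=\{-x\}.
\]
Each $f_y(x)=f_y(0)+x$ is affine, so our proof gives strong duality and stability. Yet the point $(1,1)\in\bar p$ lies in the interior of the convex hull of $\Cl_+\bar p$. No nonzero linear functional on $Y$ supports $\bar p$ there, so arguments that rely on such functionals do not cover this problem.
\end{remark}

\section{Duality with operator multipliers}\label{sec_op}

Let $\LL_+$ be the set of continuous linear maps $T:U\to Y$ with $T(D)\subseteq C$, and put
\[
 \Phi(T):=\Inf\bigcup_{x\in X}\bigl(F(x)+T(G(x))\bigr).
\]
As in \cite{HLRT12}, the link with \eqref{D} is provided by the operators $\scp{u^*,\cdot}\,c$.

\begin{theorem}[strong duality; {\cite[Theorem 4.3]{HLRT12}}]
Under the hypotheses of Theorem \ref{th_main},
\[
 \Sup\bigcup_{T\in\LL_+}\Phi(T)=\bar p.
\]
\end{theorem}

\begin{proof}
Fix $y\in Y$. By Lemma \ref{lem_line}(i) and \eqref{eq_rules},
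\[
 \sigma_y(\Phi(T))=\inf\{\iota_y(F(x)+Tu)\mid x\in X,\ u\in G(x)\}.
\]
Let $T\in\LL_+$. For $x\in S$ choose $u\in G(x)\cap-D$. Then $Tu\in-C$, so $F(x)\up\subseteq(F(x)+Tu)\up$ and $\iota_y(F(x)+Tu)\le f_y(x)$. Hence $\sigma_y(\Phi(T))\le p_y$.

Conversely, Lemma \ref{lem_scalar} gives $u^*\in-D^\circ$ with $g_y(u^*)=p_y$. The operator $T=\scp{u^*,\cdot}\,c$ belongs to $\LL_+$, and $\sigma_y(\Phi(T))\ge g_y(u^*)$ because $G(x)\subseteq G(x)+D$. Thus $\sigma_y\bigl(\bigcup_{T\in\LL_+}\Phi(T)\bigr)=p_y$ for every $y$, and Lemma \ref{lem_line}(ii) completes the proof.
\end{proof}

\end{document}
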